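# Reversible Belief Change without Numbers in Atomless Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Hunter showed that, when every set of worlds is a proposition, no qualitative rule for changing ranked preferential models that satisfies his two iteration axioms is reversible. He concluded that numerical strengths of belief are needed. We determine how far this result extends to atomless languages, such as the propositional language with infinitely many letters. There a belief state lies in the domain of some reversible qualitative rule satisfying Hunter's axioms if and only if monotonicity fails at every consistent premise. On the well-ordered states of this kind, an explicit shift of ranks is reversible and satisfies all four Darwiche–Pearl postulates. It is the only reversible rule on these states that meets Hunter's axioms and an order-preservation condition. Without well-ordering, the four postulates remain attainable in countable languages, but invariance under renaming of letters does not.

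## 1 INTRODUCTION

Spohn (1988) argued that a ranking of worlds is too poor a structure to support iterated belief change. Hunter (1991) turned the argument into a theorem. Suppose a rule for changing ranked preferential models (RPMs) obeys two axioms, now familiar as the first two postulates of Darwiche and Pearl (1997). Suppose also that it is *qualitative*: an input tells the agent only to believe, disbelieve or suspend judgment on a proposition. Then some change cannot be undone by any input about the same proposition. The proof covers any set of four or more worlds, finite or infinite. It assumes that every set of worlds is a proposition.

Later work has obtained reversibility by enlarging the state. Benferhat, Dubois and Papini (1999) and Benferhat et al. (2002) attach polynomials to worlds, which record the sequence of observations. Chopra, Ghose and Meyer (2002) study recovery of the belief set, which is weaker than recovery of the ranking. Van Ditmarsch (2013) finds that multi-agent revisions can seldom be revoked. Booth and Chandler (2017) and Schwind, Konieczny and Pino Pérez (2022) give further reasons to think that a state must contain more than a ranking.

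This paper asks which belief states Hunter's obstruction really excludes. For atomless languages the answer is exact:

> A state lies in the domain of a reversible qualitative rule satisfying Hunter's axioms if and only if its inference relation is non-monotonic at every consistent premise.

A state is here identified with its inference relation, so it carries no numbers and no separate record of past inputs. The condition is mild: in a countably infinite propositional language, every RPM on finitely many letters extends to a state that meets it. So Hunter's theorem is correct, but the need for strengths of belief does not follow in such languages. We know of no earlier reversible qualitative rule that satisfies his axioms and acts on inference relations alone.

Sections 2 and 3 describe states and rules. Section 4 proves the negative half of the characterization, which also strengthens Hunter's theorem in his own setting. Section 5 constructs the rules, proves uniqueness, and shows that two further requirements cannot be added.

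## 2 BELIEF STATES AND INFERENCE

A *language* is a field of subsets of a non-empty set $W$ of worlds. Its members are *propositions*, and $\neg A$ is $W\setminus A$. A proposition is *consistent* if non-empty, and *contingent* if it and its negation are consistent. A language is *atomless* if every consistent proposition splits into two disjoint consistent ones.

Hunter's language is the power set of $W$. In the *standard language*, the worlds are the valuations of a countably infinite set of letters, and the propositions are the sets defined by formulas. It is countable and atomless.

A *state* is given by a function $\rho$ from the consistent propositions to a linearly ordered set of *ranks*, with

$$\rho(B\cup C)=\min\{\rho(B),\rho(C)\}.$$

Earlier ranks are more plausible, and $\rho(\emptyset)=\infty$ comes after every rank. Two functions that order the propositions alike give the same state. Define

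$$B\mathrel{|\!\sim}C\quad\text{iff}\quad B=\emptyset\ \text{ or }\ \rho(B)<\rho(B\setminus C).$$

The agent believes $C$ when $W\mathrel{|\!\sim}C$. For consistent $B$ and $C$ we have $\rho(B)<\rho(C)$ iff $B\cup C\mathrel{|\!\sim}\neg C$, so a state is determined by its inference relation. This is the usual semantics for rational, consistency-preserving inference (Lehmann and Magidor, 1992; Gärdenfors and Makinson, 1994).

An RPM is a well-ordered partition of $W$. It gives a state in which $\rho(B)$ is the index of the first cell meeting $B$. Call a state *well-ordered* if its ranks are. In the standard language these are exactly the states given by RPMs.[^1]

[^1]: Take the ranks to be ordinals and give $w$ the rank $\sup\{\rho(D):w\in D\}$. No world of $B$ then has rank below $\rho(B)$. By compactness some $w\in B$ satisfies all consequences of $B$. Every $D$ containing this $w$ has $\rho(D)\le\rho(B\cap D)=\rho(B)$, so $w$ has rank $\rho(B)$.

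The *spectrum* of a consistent proposition $A$ is

$$\mathrm{Sp}(A)=\{\rho(B):\emptyset\ne B\subseteq A\}.$$

Its least element is $\rho(A)$. Call $A$ *flat* if this is its only element. Flatness is equivalent to monotonicity at the premise $A$:

(M) For all $B$ and $C$, if $A\mathrel{|\!\sim}C$ then $A\cap B\mathrel{|\!\sim}C$.

Indeed, if $A$ is flat, then $A\mathrel{|\!\sim}C$ only when $A\subseteq C$, so (M) holds. If instead a consistent $B\subseteq A$ has $\rho(B)>\rho(A)$, then $A$ yields $\neg B$ while $A\cap B$ does not.

A state is *everywhere non-monotonic* if no consistent proposition is flat. Equivalently, no spectrum has a last element, since a subproposition of last rank would be flat. Write $\mathcal N$ for the set of these states and $\mathcal N_w$ for the well-ordered ones.

Such states are plentiful. In an atomless language, any RPM with finite cells gives one: split $A$ into more pieces than it has best worlds, and some piece has a later rank.

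In the standard language, let $r$ be an RPM on finitely many letters. Its *counting extension* gives a world its $r$-rank plus the number of other letters true in it, or $\omega$ if that number is infinite. Conjoining a consistent formula with a fresh letter raises its rank by one. So this state lies in $\mathcal N_w$, and it agrees with $r$ on the original letters.

## 3 RULES FOR ITERATED CHANGE

The *attitude* of a state to a contingent $A$ is $+$, $0$ or $-$ according as $\rho(A)$ is before, equal to or after $\rho(\neg A)$. Two states are *$A$-equivalent* if they order the subpropositions of $A$ alike and the subpropositions of $\neg A$ alike. The equivalence classes are *$A$-classes*.

A *rule* on a non-empty set $\mathcal D$ of states assigns to each $S\in\mathcal D$, contingent $A$ and attitude $\alpha$ a state $f(S,A,\alpha)\in\mathcal D$ that has attitude $\alpha$ to $A$ and is $A$-equivalent to $S$.

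The last requirement expresses Hunter's iteration axioms (B9) and (B10): a change concerning $A$ leaves unaltered the consequences of any premise that entails $A$ or entails $\neg A$. The new beliefs are then the ones he prescribes. After $+$ they are the old consequences of $A$, after $-$ those of $\neg A$, and after $0$ those common to both.

A rule is *reversible* if it satisfies Hunter's condition:

(R) For all $S,A,\alpha$ there is a $\beta$ with $f(f(S,A,\alpha),A,\beta)=S$.

Necessarily $\beta$ is the attitude of $S$ to $A$.

### 3.1 MERGES

A *merge* of disjoint linear orders $X$ and $Y$ is a total preorder on $X\cup Y$ that restricts to the given orders. Fix an $A$-class $\mathcal C$, and let $X$ and $Y$ be disjoint copies of $\mathrm{Sp}(A)$ and $\mathrm{Sp}(\neg A)$. The states in $\mathcal C$ correspond exactly to the merges of $X$ and $Y$. Given a merge, the rank of $C$ is the earlier of $\rho(C\cap A)$ and $\rho(C\setminus A)$.

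Both $\mathcal N$ and $\mathcal N_w$ contain the whole $A$-class of each of their members. For a flat proposition has a flat part inside $A$ or inside $\neg A$, and a merge of two well-orders has well-ordered ranks.

For $x\in X$ and $y\in Y$, consider the *statements* $[x\le y]$ and $[x<y]$. Write $S\sqsubseteq_A T$ if $S$ and $T$ are $A$-equivalent and every statement true in $S$ is true in $T$. In terms of inference, every premise yielding $A$ in $S$ yields it in $T$, and every premise yielding $\neg A$ in $T$ yields it in $S$. The relation $\sqsubseteq_{\neg A}$ is the converse of $\sqsubseteq_A$. The third and fourth Darwiche–Pearl postulates together say that $S\sqsubseteq_A f(S,A,+)$.

Let $M(X,Y)$ be the set of merges, ordered in this way. Let $\Sigma(X,Y)$ be the set of statements, ordered as follows:

- $[x\le y]$ is below $[x<y]$.
- Both statements about $(x',y')$ are below both statements about $(x,y)$ when $x'\le x$, $y'\ge y$ and the two pairs differ.

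**Lemma 1.** *Sending a merge to its set of true statements is an isomorphism from $M(X,Y)$ onto the down-sets of $\Sigma(X,Y)$, ordered by inclusion.*

*Proof.* The true statements form a down-set and determine the merge. Conversely, a down-set decides for each $x$ and $y$ whether $x$ is before, tied with or after $y$. Transitivity could fail only through $x\le y\le x'$ with $x'<x$, or through $y'\le x\le y$ with $y<y'$. But $[x\le y]$ forces $[x'<y]$ in the first case and $[x<y']$ in the second. ∎

Let $x_0,y_0$ be the least elements of $X,Y$, and put $X'=X\setminus\{x_0\}$ and $Y'=Y\setminus\{y_0\}$. Let $\mathcal C_\alpha$ consist of the states in $\mathcal C$ with attitude $\alpha$ to $A$. Deleting the first rank gives order isomorphisms

$$\mathcal C_+\cong M(X',Y),\qquad \mathcal C_0\cong M(X',Y'),\qquad \mathcal C_-\cong M(X,Y').\tag{1}$$

### 3.2 REGULAR RULES

Our rules will satisfy more than (R). Call a rule *regular* if it meets these conditions:

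(N1) $f(S,\neg A,\alpha)=f(S,A,-\alpha)$.

(N2) If $S$ has attitude $\alpha$ to $A$, then $f(S,A,\alpha)=S$.

(N3) $f(f(S,A,\alpha),A,\beta)=f(S,A,\beta)$.

(N4) $f(S,A,-)\sqsubseteq_A f(S,A,0)\sqsubseteq_A f(S,A,+)$.

By (N2) and (N3), a regular rule is reversible. By (N2) and (N4), it satisfies the third and fourth Darwiche–Pearl postulates, and hence all four.

**Lemma 2.** *Let $\mathcal D$ be $\mathcal N$ or $\mathcal N_w$. Suppose that for each contingent $A$ and each $A$-class $\mathcal C\subseteq\mathcal D$ we have a bijection $g_A:\mathcal C_+\to\mathcal C_0$. Then $\mathcal D$ carries a rule satisfying (N1)–(N3). If always $g_A(S)\sqsubseteq_A S$, the rule is regular.*

*Proof.* The class $\mathcal C$ is also a $\neg A$-class, and $g_{\neg A}$ maps $\mathcal C_-$ bijectively onto $\mathcal C_0$. So the triples

$$\{\,g_{\neg A}^{-1}(T),\ T,\ g_A^{-1}(T)\,\},\qquad T\in\mathcal C_0,$$

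partition $\mathcal C$. Let $f(S,A,\alpha)$ be the member of the triple of $S$ that has attitude $\alpha$ to $A$. Then (N1)–(N3) hold. Under the further hypothesis, each triple is $\sqsubseteq_A$-increasing in the order displayed, which is (N4). ∎

## 4 WHERE REVERSIBILITY FAILS

Hunter exhibits two RPMs that a revision must send to the same place. This leaves open whether some smaller domain avoids the collision. We show that a single state with enough flat propositions generates such collisions inside any domain containing it.

In this section only, inputs may have strengths. Each input attitude has a sign $+$, $0$ or $-$, which the resulting state must take towards $A$. At least one attitude is positive.

**Theorem 1.** *Let $f$ be a rule with $k$ strengths of disbelief. If some state in its domain has $k+2$ pairwise disjoint flat propositions, then $f$ is not reversible.*

*Proof.* Let $S$ be the state and $F,B_1,\dots,B_{k+1}$ the propositions. Let $Z$ be the complement of their union. Fix a strength of belief. Believing one of these $k+2$ propositions keeps them all flat, puts the chosen one strictly first, and preserves the order within its complement.

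For $1\le j\le k+1$, start from $S$ and believe the members of the list

$$B_1,\dots,B_j,\ F,\ B_{j+1},\dots,B_{k+1}$$

one after another, from right to left. In the resulting state $S_j$, their ranks increase strictly along the list and precede $\rho(Z)$. The subpropositions of $Z$ are ordered as in $S$.

Thus $S_1,\dots,S_{k+1}$ are distinct, $F$-equivalent, and all disbelieve $F$. As $F$ is flat, only one state $T$ in their class believes $F$. Believing $F$ therefore takes every $S_j$ to $T$. Returning from $T$ to each of them requires $k+1$ strengths of disbelief. ∎

In Hunter's language every singleton is flat. So with three or more worlds, *no* non-empty set of RPMs carries a reversible qualitative rule.

In an atomless language, one flat proposition splits into arbitrarily many. So a state outside $\mathcal N$ lies in the domain of no reversible rule, even one with finitely many strengths.

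## 5 REVERSIBILITY WITHOUT STRENGTHS OF BELIEF

Let $S\in\mathcal N_w$ and let $A$ be contingent. The spectrum of $\neg A$ is well-ordered and has no last element, so it begins with an infinite sequence $y_0<y_1<y_2<\cdots$. Further ranks may follow all of these, and they will be left in place.

The *shift rule* is the device of Hilbert's hotel, applied to this sequence.

- **From belief in $A$ to suspension.** The subpropositions of $\neg A$ at rank $y_0$ move to rank $\rho(A)$. Those at $y_{i+1}$ move to $y_i$.
- **From suspension to belief in $A$.** The subpropositions of $\neg A$ at rank $y_i$ move to $y_{i+1}$.

In both cases the subpropositions of $A$ stay where they are, and any other proposition takes the earlier rank of its two parts. Disbelief in $A$ is treated as belief in $\neg A$. To pass between belief and disbelief, go through suspension. An attitude already held causes no change.

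Moving ranks by one step is an old idea, found in Darwiche and Pearl (1997) and in Konieczny and Pino Pérez (2008). Here the steps are taken along the ranks that $\neg A$ itself occupies, so that two ranks of $\neg A$ are never merged and no relative position is lost.

Call a rule *neutral* if it commutes with every automorphism of the language, and in particular with every renaming of letters.

**Theorem 2.** *In any atomless language, the shift rule is a regular, neutral rule on $\mathcal N_w$. In particular it is reversible and satisfies the four Darwiche–Pearl postulates.*

*Proof.* Fix an $A$-class $\mathcal C\subseteq\mathcal N_w$. The map that sends each $y_i$ to $y_{i+1}$ and fixes all later elements is an isomorphism $Y\to Y'$. It induces an isomorphism $M(X',Y)\to M(X',Y')$, and so by (1) an order isomorphism

$$g_A:\mathcal C_+\to\mathcal C_0.$$

Under $g_A$, the element $y_{i+1}$ takes the old position of $y_i$, and $y_0$ joins $x_0$. This is the first clause of the shift rule, and $g_A^{-1}$ is the second.

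Since $g_A$ moves no element of $Y$ later and leaves $X$ in place, $g_A(S)\sqsubseteq_A S$. The shift rule is therefore the regular rule supplied by Lemma 2. Its definition uses only Boolean operations and comparisons of rank, so it is neutral. ∎

### 5.1 HUNTER'S EXAMPLE REVISITED

Take letters $a,b$, and put $A=a$, $U=\neg a\wedge b$ and $V=\neg a\wedge\neg b$. Hunter's two RPMs both put $U$ first and $A$ second. In one $V$ ties with $A$, and in the other it comes last. On two letters, believing $A$ must take both to the ranking $A,U,V$.

Now use their counting extensions, and let $p$ be another letter. In each, believing $A$ by the shift rule subtracts one from the ranks within $A$ and adds one to those within $\neg A$:

| | $A$ | $U$ | $U\wedge p$ | $V$ |
|---|---|---|---|---|
| first state | 1 | 0 | 1 | 1 |
| after believing $A$ | 0 | 1 | 2 | 2 |
| second state | 1 | 0 | 1 | 2 |
| after believing $A$ | 0 | 1 | 2 | 3 |

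The numerals only name positions in an order. Both results rank $A,U,V$ as Hunter says they must. They are nevertheless different inference relations, since $(U\wedge p)\vee V\mathrel{|\!\sim}\neg V$ holds in the second alone. The single input "disbelieve $A$" returns each to its origin.

### 5.2 UNIQUENESS

Suppose two agents agree given $A$, agree given $\neg A$, and take the same attitude to $A$. If one is at least as favourable to $A$ as the other under every supposition, it is reasonable that the same input about $A$ should leave her so:

(O) If $S\sqsubseteq_A T$ and the two states have the same attitude to $A$, then $f(S,A,\alpha)\sqsubseteq_A f(T,A,\alpha)$.

Natural revision (Boutilier, 1996) and lexicographic revision (Nayak, 1994) satisfy this for $\alpha=+$. The first adds to the true statements all those about $x_0$, and the second makes every statement true.

**Theorem 3.** *In any atomless language, the shift rule is the only rule on $\mathcal N_w$ that satisfies (R) and (O).*

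Neither regularity nor neutrality is assumed. The proof rests on a rigidity property of merges.

**Lemma 3.** *If $X$ and $Y$ are infinite well-orders and $Y$ has no last element, then the only automorphism of $M(X,Y)$ is the identity.*

*Proof.* Use Lemma 1. A down-set is principal iff it is not the union of the down-sets strictly inside it. So an automorphism of $M(X,Y)$ permutes the principal down-sets, and is determined by the automorphism $\varphi$ that it induces on $\Sigma(X,Y)$.

Call the statements about a fixed $x$ *row $x$*. A row is a chain whose reverse is well-ordered, so it has no non-trivial automorphism. We show by transfinite induction that $\varphi$ fixes every row pointwise.

Suppose it fixes the rows before $x$. Then it permutes the set $\Sigma_x$ of statements in row $x$ and later rows. Within $\Sigma_x$, the elements below a member of row $x$ form a chain.

This fails for a statement about $(z,y)$ with $z>x$. Choose $y'>y$. Then $[x\le y]$ and $[z\le y']$ both lie below that statement and are incomparable. Hence $\varphi$ maps row $x$ onto itself, and so fixes it pointwise. ∎

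*Proof of Theorem 3.* The shift rule $h$ satisfies (O), because its maps between the parts of a class are composites of the order isomorphisms $g_A$, $g_{\neg A}$ and their inverses.

Let $f$ also satisfy (R) and (O), and fix an $A$-class $\mathcal C$. Let $f_{\beta\alpha}:\mathcal C_\beta\to\mathcal C_\alpha$ be the map $S\mapsto f(S,A,\alpha)$, and define $h_{\beta\alpha}$ likewise. By (R), the maps $f_{\beta\alpha}$ and $f_{\alpha\beta}$ are mutually inverse. By (O), both preserve $\sqsubseteq_A$.

Thus $h_{\beta\alpha}^{-1}\circ f_{\beta\alpha}$ is an automorphism of $\mathcal C_\beta$. By (1) and Lemma 3 it is the identity. ∎

### 5.3 STATES THAT ARE NOT WELL-ORDERED

In a general state, a rank need have no successor, and the shift may be undefined. Reversibility survives nonetheless. This subsection uses the axiom of choice.

**Theorem 4.** *In any atomless language, $\mathcal N$ carries a reversible rule satisfying (N1)–(N3). If the language is countable, $\mathcal N$ carries a regular rule.*

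Together with Theorem 1, this proves the characterization stated in the introduction.

*Proof.* Fix an $A$-class $\mathcal C\subseteq\mathcal N$. Neither $X$ nor $Y$ has a last element. We construct the bijection required by Lemma 2. Moving $x_0$ just in front of $y_0$ gives an injection

$$j:\mathcal C_0\to\mathcal C_+\quad\text{with}\quad T\sqsubseteq_A j(T).$$

*Arbitrary languages.* Each initial segment $I$ of $X'$ gives a different member of $M(X',Y')$, namely $I$, then $Y'$, then the rest of $X'$. So $\mathcal C_0$ is infinite, and $X'$ has at most $|\mathcal C_0|$ initial segments.

A member of $\mathcal C_+$ is determined by its restriction to $X'\cup Y'$, the segment $\{x\in X':x<y_0\}$, and whether $y_0$ is tied. Hence $|\mathcal C_+|\le 2|\mathcal C_0|^2=|\mathcal C_0|$. With $j$, this gives a bijection and proves the first assertion.

*Countable languages.* Now $X$ and $Y$ are countable. For $S\in\mathcal C_+$ put

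$$D(S)=\{T\in\mathcal C_0:T\sqsubseteq_A S\}.$$

Let $\Sigma_S$ be the set of statements about $X'\times Y'$ that are true in $S$. Every statement about $x_0$ is true in $S$, and no statement about $X'\times\{y_0\}$ is true in a member of $\mathcal C_0$. So by Lemma 1, $D(S)$ corresponds to the set of down-sets of $\Sigma_S$.

Let $S^*\in\mathcal C_+$ put all of $Y$ before all of $X'$. The set $D(S^*)$ is non-empty. Any other $S$ makes some $[x\le y]$ with $x\in X'$ true, and hence $[x<y']$ for every $y'>y$. So $\Sigma_S$ and $D(S)$ are infinite.

The down-sets of a countable partial order form a closed subset of a Cantor space. By the Cantor–Bendixson theorem they are either countable or of the cardinality $\mathfrak c$ of the continuum. Call the order *small* in the first case. Suborders and reverses of small orders are small, and a small order has no infinite antichain.

**Claim.** *Only countably many $S\in\mathcal C_+$ have $\Sigma_S$ small.*

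Let $\Sigma_S$ be small. For $y\in Y$ and $x\in X'$ put

$$I_y=\{x\in X':x<y\},\qquad J_x=\{y\in Y:x<y\}.$$

Each $I_y$ is small: for any $y'>y$, the statements $[x<y']$ with $x\in I_y$ form a copy of it in $\Sigma_S$. Each $J_x$ is small too, since $J_x\setminus\{y_0\}$ embeds in $\Sigma_S$ with its order reversed.

There are only finitely many distinct sets $I_y$. Otherwise take a strictly monotone sequence $v_1,v_2,\dots$ in $Y'$ for which the sets $I_{v_n}$ are distinct. For $n\ge2$, choose $u_n$ in $I_{v_n}\setminus I_{v_{n-1}}$ if the sequence increases, and in $I_{v_n}\setminus I_{v_{n+1}}$ if it decreases. The $u_n$ are strictly monotone in the same direction as the $v_n$. The statements $[u_n<v_n]$ then form an infinite antichain in $\Sigma_S$.

There are also only finitely many ties, because distinct tied pairs in $X'\times Y'$ give incomparable statements, and at most one tie involves $y_0$.

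For each non-empty value $I$ of $I_y$, put $J=\{y:I\subseteq I_y\}$. This final segment is small, since it lies in $J_x$ for any $x\in I$. The relation $x<y$ on $X'\times Y$ is the union of these finitely many rectangles $I\times J$. So $S$ is determined by finitely many small initial segments of $X'$, finitely many small final segments of $Y$, and finitely many ties.

Finally, a countable linear order has only countably many small initial segments. Let $H$ be their union. Any of them other than $H$ omits some $u\in H$, and so is one of the countably many initial segments of the small order $\{x:x\le u\}$. The same argument applies to final segments. This proves the Claim.

Now well-order $\mathcal C_+$. Put $S^*$ first. Next list the other states with $\Sigma_S$ small, in order type at most $\omega$. Then list the rest, in order type at most the initial ordinal of $\mathfrak c$. Every $S$ has fewer than $|D(S)|$ predecessors. By recursion we can therefore choose distinct states $i(S)\in D(S)$.

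The usual proof of the Cantor–Schröder–Bernstein theorem, applied to $i$ and $j$, gives a bijection $g_A:\mathcal C_+\to\mathcal C_0$ such that, for each $S$, either $g_A(S)=i(S)$ or $j(g_A(S))=S$. In both cases $g_A(S)\sqsubseteq_A S$, and Lemma 2 applies. ∎

### 5.4 TWO REQUIREMENTS THAT CANNOT BE ADDED

The rule of Theorem 4 depends on arbitrary choices. Some arbitrariness is unavoidable, so well-ordering cannot simply be dropped from Theorem 2.

**Theorem 5.** *In the standard language, no reversible rule on $\mathcal N$ commutes with all renamings of letters.*

*Proof.* Name the letters $a$, $p_n$ and $q_n$, for $n\in\mathbb Z$. For a consistent $C\subseteq a$, let $\rho(C)$ be the least value over $w\in C$ of

$$\sup\{n:p_n\text{ is true in }w\},$$

where $\sup\emptyset=-\infty$. This least value exists and is not $+\infty$, since we may make false every $p_n$ that a formula for $C$ does not mention. Conjoining $p_n$ for large $n$ raises the rank, so $C$ is not flat. Rank the subpropositions of $\neg a$ in the same way, using the $q_n$.

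This defines an $a$-class $\mathcal C\subseteq\mathcal N$ in which $X$ and $Y$ are copies of $\{-\infty\}\cup\mathbb Z$. The renaming $p_n\mapsto p_{n+1}$ preserves $\mathcal C$, translating $X'$ and fixing $Y$. The renaming $q_n\mapsto q_{n+1}$ translates $Y'$ and fixes $X$.

In a merge fixed by both, each of $X'$ and $Y'$ must be an unbroken block with no ties. Exactly three members of $\mathcal C_+$ are fixed:

$$x_0,X',y_0,Y';\qquad x_0,y_0,X',Y';\qquad x_0,y_0,Y',X'.$$

Exactly two members of $\mathcal C_0$ are fixed, one for each order of the blocks.

If the rule commutes with renamings, suspending judgment on $a$ takes fixed states to fixed states. If the rule is reversible, this map is injective on $\mathcal C_+$. It would thus inject three states into two. ∎

The second requirement is the independence postulate of Booth and Meyer (2006) and Jin and Thielscher (2007):

(P) If $B$ does not yield $\neg A$ in $S$, then $B$ yields $A$ in $f(S,A,+)$.

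The shift rule meets (P) when the ranks of $S$ have order type $\omega$ and $A$ is not already believed. In that case the final step moves every rank of $\neg A$ strictly later. The exception for what is already believed cannot be removed.

**Theorem 6.** *If $W$ splits into three consistent propositions, no reversible qualitative rule, on any domain, satisfies (P).*

*Proof.* Call the propositions $U,V,Z$. From any state, believe $V$, suspend judgment on $Z$, and then believe $U$. The result $S$ has $\rho(U)<\rho(V)=\rho(Z)$, so it believes $A=U\cup V$.

Put $T=f(S,A,+)$. By (P) with $B=V\cup Z$, the state $T$ ranks $V$ strictly before $Z$. By (R), $S=f(T,A,+)$. By (P) again, $S$ ranks $V$ strictly before $Z$, a contradiction. ∎

## 6 DISCUSSION

A reversible agent must keep the information that a change would otherwise erase. Hunter supplies it through the strength of the undoing input. Theorems 1 and 4 show that in an atomless language the inference relation can hold this information itself, exactly when every consistent premise has a defeasible consequence.

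The contrast with Spohn's rule is instructive. Suppose $\neg A$ occupies the ranks $5,6,7,\dots$. Spohn's suspension of judgment moves these to $0,1,2,\dots$, and the number five must be supplied to get back. The shift rule moves them to $0,5,6,\dots$, so the gap survives as a fact about what follows from stronger premises.

There is a cost. The effect of an input on a finite sublanguage can depend on inferences involving letters outside it. No reversible qualitative rule avoids this. If its effect on two given letters were determined by the ranking of those letters, for all inputs expressed in them, it would induce a reversible rule on four worlds, contrary to Theorem 1.

Two questions are left open. One is whether (N4) can be secured on all of $\mathcal N$ in uncountable languages. The other is which states admit reversible rules in infinite languages with just one or two minimal consistent propositions. Theorem 1 settles the case of three or more.
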